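\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\uto}{\rightrightarrows}

\begin{document}

\title{\Large\bf A Short Proof of the Box- and Pearson-Type Approximations\\ for Comparing Two Cumulative Incidence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For competing risks data under independent right-censoring or left-truncation, Dobler and Pauly have calibrated a two-sample Cram\'er-von Mises test by $\chi^2$-distributions with estimated parameters. Their main result states that these estimators are consistent for the parameters which match two, respectively three, moments of the limit distribution. We give a short and self-contained proof. The consistency of the Kaplan-Meier, the Aalen-Johansen and the covariance estimator all come from one elementary lemma, and the moments come from Parseval's identity. As a by-product, the weight function need only be integrable instead of continuous.
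\end{abstract}

\noindent{\bf Keywords:} Aalen-Johansen Estimator; Box Approximation; Competing Risks; Multiplicative Intensity Model; Pearson Approximation.

\section{Introduction}

We revisit two approximative tests for the hypothesis that two independent groups share the cumulative incidence function (CIF) of a given risk. Both rest on a weighted $L^2$-distance between the estimators of Aalen and Johansen (1978). The limit law of this distance depends on the unknown hazards and on the pattern of censoring and truncation. Critical values are therefore usually obtained by resampling; see Lin (1997), Beyersmann et al.\ (2013) or Dobler et al.\ (2017).

Dobler and Pauly (2017) avoid resampling by fitting a transformed $\chi^2$-distribution to the limit law. They match two moments as in Box (1954) or three as in Pearson (1959); see also Zhang (2005) for general $\chi^2$-mixtures. Their main result, stated as Theorems~6 and~7, is the consistency of the fitted parameters. (All numbers refer to the arXiv version.) Their proof is the only one known to us. It combines the uniform consistency of the Aalen-Johansen estimator, taken from Andersen et al.\ (1993), with the pointwise consistency of a covariance estimator, for which it refers to arguments of Beyersmann et al.\ (2013). A P\'olya-type lemma on monotone random functions of two variables then yields uniformity. Finally, the moments are found by multiplying out the Mercer and Karhunen-Lo\`eve expansions.

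The proof below presupposes none of these results. Its starting point is that integration against $\mathrm dN_j/Y$, the increment of the Nelson-Aalen estimator, preserves uniform consistency. This takes a few lines to show, and three successive applications lead from the model assumptions to the uniform consistency of the covariance estimator. The moments are then identified with the help of Parseval's identity, where only series with non-negative terms have to be integrated.

The individual tools are classical, and our contribution is their arrangement. Statements like our Lemma~\ref{lem} are common in counting process theory; see, e.g., Lemma~I.2.4 of Dietrich et al.\ (2023) for i.i.d.\ processes. Comparing the logarithm of the Kaplan-Meier estimator with the Nelson-Aalen estimator goes back at least to Breslow and Crowley (1974). The expansion~\eqref{eq:expand} of the covariance estimator is that of Dobler and Pauly (2017). The Parseval argument is standard for Gaussian measures on Hilbert spaces, see Kuo (1975), and the resulting formulas belong to the theory of Kac and Siegert (1947) and Anderson and Darling (1952).

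Section~2 fixes the model and the estimators. Section~3 describes the test statistics and states the two approximation theorems, and Section~4 discusses the simplification. Complete proofs are given in the Appendix.

\section{Notation, Model and Estimators}

An individual leaves the initial state $0$ at a random time $T$ and enters one of the absorbing states $j=1,2$. Let $\alpha_j$ be the cause-specific hazard intensities, $A_j(t)=\int_0^t\alpha_j(u)\dd u$ and $\tau=\sup\{t: A_1(t)+A_2(t)<\infty\}$. For $t<\tau$ the survival function and the CIFs are
\[
 S(t)=P(T>t)=e^{-A_1(t)-A_2(t)},\qquad F_j(t)=\int_0^tS(u)\alpha_j(u)\dd u,
\]
so that $S=1-F_1-F_2$.

Among $n$ independent individuals, let $Y(t)\le n$ be the number observed to be at risk just before $t$, and let $N_j(t)\le n$ be the number of observed transitions into state $j$ up to $t$. We work in the multiplicative intensity model, which covers independent right-censoring and left-truncation. Thus $N_1$ and $N_2$ have jumps of size one which never coincide, $Y$ is predictable, and $M_j=N_j-\int_0^\cdot Y\alpha_j\dd u$ are local martingales. We need one basic property of this model. If $t<\tau$ and $w$ is bounded, measurable and non-random, then $\int_0^\cdot w\dd M_j$ is a square integrable martingale on $[0,t]$ with
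\begin{equation}\label{eq:iso}
 \E\Big[\Big(\int_0^tw\dd M_j\Big)^2\Big]=\E\Big[\int_0^tw^2\,Y\alpha_j\dd u\Big];
\end{equation}
see Section~II.4 of Andersen et al.\ (1993).

With the convention $1/Y=0$ where $Y=0$, the Kaplan-Meier and the Aalen-Johansen estimators are
\[
 \hat S(t)=\prod_{u\le t}\Big(1-\frac{\Delta N_1(u)+\Delta N_2(u)}{Y(u)}\Big),\qquad
 \hat F_j(t)=\int_0^t\hat S(u-)\frac{\mathrm dN_j(u)}{Y(u)}.
\]
The usual regularity condition on $[0,t]$ asks for a non-random function $y:[0,t]\to[0,1]$ with
\begin{equation}\label{eq:risk}
 \sup_{u\in[0,t]}\Big|\frac{Y(u)}n-y(u)\Big|\pto0\qquad\text{and}\qquad\inf_{u\in[0,t]}y(u)>0 .
\end{equation}
Such a $y$ is measurable, being an almost sure uniform limit along a subsequence. We abbreviate
\[
 a_1=1-F_2,\quad a_2=F_1,\qquad \hat a_1=1-\hat F_2,\quad \hat a_2=\hat F_1,
\]
and recall the classical limit theorem; see also Theorem~IV.4.2 of Andersen et al.\ (1993). It serves only to identify the limit law that is to be approximated. The convergence of the estimators will be proved without it.

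\begin{thm}[Aalen and Johansen, 1978]\label{thm:AJ}
If \eqref{eq:risk} holds for some $t<\tau$, then $\sqrt n(\hat F_1-F_1)\dto U$ in the Skorohod space $\mathcal D[0,t]$. The limit is a centred Gaussian process with continuous paths and covariance function
\begin{equation}\label{eq:zetaU}
 \zeta_U(s_1,s_2)=\sum_{j=1}^2\int_0^{s_1\wedge s_2}\{a_j(u)-F_1(s_1)\}\{a_j(u)-F_1(s_2)\}\frac{\alpha_j(u)}{y(u)}\dd u .
\end{equation}
\end{thm}

The plug-in estimator of $\zeta_U$ is
\begin{equation}\label{eq:zetahat}
 \hat\zeta_n(s_1,s_2)=n\sum_{j=1}^2\int_0^{s_1\wedge s_2}\{\hat a_j(u)-\hat F_1(s_1)\}\{\hat a_j(u)-\hat F_1(s_2)\}\frac{\mathrm dN_j(u)}{Y^2(u)} .
\end{equation}

Now take two independent samples of sizes $n_1$ and $n_2$, marked by superscripts $(k)$, $k=1,2$, and put $n=n_1+n_2$. Let $I=[t_1,t_2]$ with $0\le t_1<t_2<\tau^{(1)}\wedge\tau^{(2)}$. The null hypothesis is $H_=:\{F_1^{(1)}=F_1^{(2)}\text{ on }I\}$.

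\emph{Throughout we assume that $n\to\infty$ with $n_1/n\to p\in(0,1)$, and that both samples satisfy \eqref{eq:risk} with $t=t_2$.} This is the setting of Dobler and Pauly (2017). Their Theorem~2 words the condition in terms of $I$, but it has to be read on $[0,t_2]$ since \eqref{eq:zetaU} involves $y$ on this whole interval.

Let $V=\sqrt{1-p}\,U^{(1)}-\sqrt p\,U^{(2)}$ with independent $U^{(1)}$ and $U^{(2)}$. Its covariance function and the corresponding estimator are
\begin{equation}\label{eq:zetaV}
 \zeta_V=(1-p)\zeta_U^{(1)}+p\,\zeta_U^{(2)},\qquad
 \hat\zeta_{n_1,n_2}=\frac{n_2}n\hat\zeta^{(1)}_{n_1}+\frac{n_1}n\hat\zeta^{(2)}_{n_2}.
\end{equation}
Under $H_=$, Theorem~\ref{thm:AJ} and the independence of the samples give
\begin{equation}\label{eq:W}
 W_{n_1,n_2}=\sqrt{\frac{n_1n_2}n}\big(\hat F_1^{(1)}-\hat F_1^{(2)}\big)\dto V\qquad\text{in }\mathcal D(I).
\end{equation}

\section{The Testing Procedures}

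\subsection{The Test Statistics}

Let $\rho_1,\rho_2:I\to(0,\infty)$ be measurable weights, with $\rho_1$ bounded and $\rho_2$ integrable. We absorb the second weight into the finite measure $\nu(\mathrm du)=\rho_2(u)\dd u$. The statistics of Kolmogorov-Smirnov and of Cram\'er-von Mises type then read
\[
 T^{KS}=\sup_{u\in I}\rho_1(u)|W_{n_1,n_2}(u)|,\qquad T^{CvM}=\int_IW_{n_1,n_2}^2\dd\nu .
\]
On $L^2(\nu)$, with inner product $\langle\cdot,\cdot\rangle$, consider the operator
\[
 (Ke)(s)=\int_I\zeta_V(s,u)e(u)\,\nu(\mathrm du).
\]
Its kernel is bounded and symmetric, so $K$ is compact and self-adjoint. By the spectral theorem, $L^2(\nu)$ has an orthonormal basis $(e_j)_{j\ge1}$ with $Ke_j=\lambda_je_j$, where zero eigenvalues are included. Multiplication by $\rho_2^{1/2}$ maps $L^2(\nu)$ unitarily onto $L^2(I,\mathrm du)$. Hence the $\lambda_j$ are also the eigenvalues of the kernel $\rho_2^{1/2}(s_1)\zeta_V(s_1,s_2)\rho_2^{1/2}(s_2)$, which is how Dobler and Pauly (2017) define them. The following is their Theorem~3, in which part~(b) is stated for continuous $\rho_2$.

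\begin{thm}\label{thm:limit}
(a) Under $H_=$ we have $T^{KS}\dto\sup_{u\in I}\rho_1(u)|V(u)|$ and
\[
 T^{CvM}\dto Q:=\int_IV^2\dd\nu .
\]
(b) The $\lambda_j$ are non-negative and summable, and $Q$ is distributed as $\sum_{j}\lambda_jZ_j^2$ with independent standard normal $Z_j$.
\end{thm}

\subsection{Approximation Procedures}

Put $\mu=\E[Q]$, $\sigma^2=\Var(Q)$ and $\gamma=\sum_j\lambda_j^3$. For a bounded, measurable and symmetric function $\zeta$ on $I^2$ let
\begin{gather*}
 c_1(\zeta)=\int_I\zeta(s,s)\,\nu(\mathrm ds),\qquad
 c_2(\zeta)=\int_{I^2}\zeta^2(s_1,s_2)\dd\nu^2(s_1,s_2),\\
 c_3(\zeta)=\int_{I^3}\zeta(s_1,s_2)\zeta(s_2,s_3)\zeta(s_3,s_1)\dd\nu^3(s_1,s_2,s_3).
\end{gather*}
In this notation the estimators of Dobler and Pauly (2017) are
\[
 \hat\mu=c_1(\hat\zeta_{n_1,n_2}),\qquad\hat\sigma^2=2c_2(\hat\zeta_{n_1,n_2}),\qquad\hat\gamma=c_3(\hat\zeta_{n_1,n_2}).
\]
A $\chi^2$-distribution can only be fitted if $Q$ is not almost surely zero. We shall see that this is the case precisely when the first risk can occur by time $t_2$, that is, when
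\begin{equation}\label{eq:nondeg}
 F_1^{(1)}(t_2)+F_1^{(2)}(t_2)>0 .
\end{equation}
Estimators with a vanishing denominator may be defined arbitrarily. The first approximation uses a scaled $\chi^2$-distribution.

\begin{thm}[Box-type approximation]\label{thm:box}
We have $\hat\mu\pto\mu=\sum_j\lambda_j$ and $\hat\sigma^2\pto\sigma^2=2\sum_j\lambda_j^2$. Under \eqref{eq:nondeg} there is exactly one pair $f,g>0$ for which $g\chi^2_f$ and $Q$ have equal means and equal variances, and
\[
 \hat f:=\frac{2\hat\mu^2}{\hat\sigma^2}\pto f,\qquad\hat g:=\frac{\hat\sigma^2}{2\hat\mu}\pto g .
\]
\end{thm}

The associated test $\varphi^B$ rejects $H_=$ at nominal level $\alpha$ if $T^{CvM}$ exceeds the $(1-\alpha)$-quantile of $\hat g\chi^2_{\hat f}$. The second approximation also takes the skewness into account. It compares
\[
 Q_{\rm stud}=\frac{Q-\mu}{\sigma}\qquad\text{with}\qquad\chi^2_{\kappa,\rm stud}=\frac{\chi^2_\kappa-\kappa}{\sqrt{2\kappa}} .
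\]

\begin{thm}[Pearson-type approximation]\label{thm:pearson}
We have $\hat\gamma\pto\gamma=\sum_j\lambda_j^3$. Under \eqref{eq:nondeg} there is exactly one $\kappa>0$ for which $\chi^2_{\kappa,\rm stud}$ and $Q_{\rm stud}$ agree in mean, variance and skewness, and
\[
 \hat\kappa:=\frac{\hat\sigma^6}{8\hat\gamma^2}\pto\kappa=\frac{\big(\sum_j\lambda_j^2\big)^3}{\big(\sum_j\lambda_j^3\big)^2}.
\]
\end{thm}

Under $H_=$ and \eqref{eq:nondeg}, Slutsky's lemma gives $(T^{CvM}-\hat\mu)/\hat\sigma\dto Q_{\rm stud}$. The test $\varphi^P$ rejects if this studentized statistic exceeds the $(1-\alpha)$-quantile of $\chi^2_{\hat\kappa,\rm stud}$.

\begin{rem}
(a) Theorems~\ref{thm:box} and~\ref{thm:pearson} hold whether or not $H_=$ is true. For continuous $\rho_2$ they are Theorems~6 and~7 of Dobler and Pauly (2017). Condition \eqref{eq:nondeg} is implicit there, because without it $Q=0$ and no $f,g,\kappa>0$ exist. A similar condition appears in Section~4 of Dobler and Pauly (2014).

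(b) The Anderson-Darling-type weight $\rho_2(u)=\{(t_2-u)(u-t_1)\}^{-1/2}$ is integrable, so all three theorems apply to it. In particular, the series representation of $Q$ remains valid for this weight, contrary to Remark~1(c) of Dobler and Pauly (2017).
\end{rem}

\section{Conclusion and Discussion}

We have derived both approximation theorems from the variance formula \eqref{eq:iso}, Doob's inequality and the spectral theorem for compact operators. Two observations account for the brevity of the proof.

First, a random integrand can be replaced by its limit at no cost, because $N_j/n$ has total mass at most one. The only martingale left has a bounded, non-random integrand. Thus predictability of the estimators, localization and product integration play no role. The same estimate treats $\hat S$, $\hat F_j$ and $\hat\zeta_n$, and since it is uniform in time, no passage from pointwise to uniform convergence is required.

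Second, $Q$ and the $c_r(\zeta_V)$ are integrals, so expansions in $L^2(\nu)$ suffice to evaluate them. The uniformly convergent expansion provided by Mercer's theorem is not needed, and neither is the continuity of $\rho_2$.

The tests themselves are unchanged. In particular, $\varphi^B$ and $\varphi^P$ remain approximative, since matching two or three moments does not in general reproduce a quantile of $Q$. For asymptotically exact tests one can use the wild bootstrap, which we have not treated here.

\section{Appendix}

Lemma~\ref{lem} and the first assertion of Corollary~\ref{cor} concern a single sample of size $n$ that satisfies \eqref{eq:risk} for some $t<\tau$. Let $\|\cdot\|$ be the supremum norm on $[0,t]$ or on $[0,t]^2$. We write $H_n\uto h$ if $h$ is bounded, measurable and non-random and $\|H_n-h\|\to0$ in (outer) probability. This convergence is preserved under sums and products. By \eqref{eq:risk} we have $Y/n\uto y$ and $n/Y\uto1/y$.

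\begin{lemma}\label{lem}
Let $H_n$ be random functions, not necessarily predictable, with $H_n\uto h$. Then, for $j=1,2$,
\[
 \int_0^\cdot H_n\frac{\mathrm dN_j}Y\uto\int_0^\cdot h\,\alpha_j\dd u .
\]
\end{lemma}

\begin{proof}
We have $w_n:=nH_n/Y\uto w:=h/y$. At time $s\le t$ the difference of the two sides equals
\[
 \frac1n\int_0^s(w_n-w)\dd N_j+\int_0^sw\Big(\frac Yn-y\Big)\alpha_j\dd u+\frac1n\int_0^sw\dd M_j .
\]
Since $N_j\le n$, the first term is bounded in absolute value by $\|w_n-w\|$. The second is bounded by $\|w\|\,A_j(t)\,\|Y/n-y\|$. Both bounds tend to zero in probability. For the third term, Doob's $L^2$-inequality, \eqref{eq:iso} and $Y\le n$ give
\[
 \E\Big[\sup_{s\le t}\Big(\frac1n\int_0^sw\dd M_j\Big)^2\Big]\le\frac{4\|w\|^2A_j(t)}n\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{cor}\label{cor}
We have $\hat S\uto S$, $\hat F_j\uto F_j$ and $\hat\zeta_n\uto\zeta_U$. In the two-sample setting, $\hat\zeta_{n_1,n_2}\uto\zeta_V$ on $[0,t_2]^2$.
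\end{cor}

\begin{proof}
We apply Lemma~\ref{lem} three times.

(i) Let $H_n=-Y\log(1-1/Y)$ where $Y\ge2$, and $H_n=0$ elsewhere. Since $\inf_{[0,t]}Y\to\infty$ in probability and $-x\log(1-1/x)\to1$ as $x\to\infty$, we have $H_n\uto1$. All jumps of $N_1+N_2$ have size one. Hence, on the event $\{\inf_{[0,t]}Y\ge2\}$, whose probability tends to one,
\[
 \hat S=\exp\Big(-\sum_{j=1}^2\int_0^\cdot H_n\frac{\mathrm dN_j}Y\Big).
\]
The lemma gives $\hat S\uto e^{-A_1-A_2}=S$.

(ii) Let $H_n(u)=\hat S(u-)$. By (i) and the continuity of $S$ we have $H_n\uto S$. The lemma gives $\hat F_j\uto F_j$, and hence $\hat a_j\uto a_j$.

(iii) For $m=0,1,2$ let $H_n=\hat a_j^m\,n/Y$. By (ii) we have $H_n\uto a_j^m/y$. The lemma gives
\[
 \hat B_m:=n\sum_{j=1}^2\int_0^\cdot\hat a_j^m\frac{\mathrm dN_j}{Y^2}\ \uto\ B_m:=\sum_{j=1}^2\int_0^\cdot a_j^m\frac{\alpha_j}y\dd u .
\]
Multiplying out the braces in \eqref{eq:zetahat} yields, with $s=s_1\wedge s_2$,
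\begin{equation}\label{eq:expand}
 \hat\zeta_n(s_1,s_2)=\hat B_2(s)-\{\hat F_1(s_1)+\hat F_1(s_2)\}\hat B_1(s)+\hat F_1(s_1)\hat F_1(s_2)\hat B_0(s).
\end{equation}
By \eqref{eq:zetaU}, the same expression without hats is $\zeta_U(s_1,s_2)$. Every factor converges uniformly, so $\hat\zeta_n\uto\zeta_U$. The two-sample assertion now follows from \eqref{eq:zetaV} and $n_1/n\to p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(a) The maps $x\mapsto\sup_I\rho_1|x|$ and $x\mapsto\int_Ix^2\dd\nu$ are continuous for the supremum norm, and thus Skorohod continuous at every continuous $x$. The claim follows from \eqref{eq:W} and the continuous mapping theorem.

(b) Put $\xi_j=\langle V,e_j\rangle$. Since $V$ is continuous and $e_j\in L^1(\nu)$, these variables are pathwise limits of the sums $\sum_lV(u_l)\int_{I_l}e_j\dd\nu$, where the intervals $I_l\ni u_l$ form a partition of $I$ whose mesh tends to zero. They are therefore centred and jointly Gaussian. By Fubini's theorem,
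\[
 \E[\xi_i\xi_j]=\langle Ke_i,e_j\rangle=\lambda_j\mathbf 1\{i=j\}.
\]
So $\lambda_j\ge0$, and the $\xi_j$ are independent with laws $N(0,\lambda_j)$. Parseval's identity reads $Q=\sum_j\xi_j^2$, which is the asserted representation. Taking expectations, we obtain from Tonelli's theorem
\begin{equation}\label{eq:trace1}
 \sum_j\lambda_j=\E[Q]=\int_I\E[V^2]\dd\nu=c_1(\zeta_V).
\end{equation}
The right-hand side is finite because $\zeta_V$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:box} and~\ref{thm:pearson}]
\emph{Limits of the estimators.} By Corollary~\ref{cor} the integrand of $c_r(\hat\zeta_{n_1,n_2})$ converges uniformly in probability to that of $c_r(\zeta_V)$. As $\nu$ is finite,
\begin{equation}\label{eq:conv}
 c_r(\hat\zeta_{n_1,n_2})\pto c_r(\zeta_V),\qquad r=1,2,3 .
\end{equation}
The function $\zeta_s=\zeta_V(s,\cdot)$ has the coefficients $\langle\zeta_s,e_j\rangle=(Ke_j)(s)=\lambda_je_j(s)$ for $\nu$-almost all $s$. For these $s$, Parseval's identity gives
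\[
 \langle\zeta_s,\zeta_s\rangle=\sum_j\lambda_j^2e_j^2(s),\qquad
 \langle K\zeta_s,\zeta_s\rangle=\sum_j\lambda_j^3e_j^2(s).
\]
The $\nu$-integrals of the left-hand sides are $c_2(\zeta_V)$ and $c_3(\zeta_V)$. The right-hand sides have non-negative terms and can be integrated term by term. Together with \eqref{eq:trace1} this shows
\begin{equation}\label{eq:trace}
 c_r(\zeta_V)=\sum_j\lambda_j^r,\qquad r=1,2,3 .
\end{equation}

\emph{Moments of $Q$.} The second and third central moments of $Z_j^2$ are $2$ and $8$, and both are additive over independent summands. The series $\sum_j\lambda_jZ_j^2$ converges in $L^3$ by Minkowski's inequality, since $\sum_j\lambda_j<\infty$. Hence
\begin{equation}\label{eq:moments}
 \mu=\sum_j\lambda_j,\qquad\sigma^2=2\sum_j\lambda_j^2,\qquad\E[(Q-\mu)^3]=8\sum_j\lambda_j^3=8\gamma .
\end{equation}
From \eqref{eq:conv}--\eqref{eq:moments} we obtain $(\hat\mu,\hat\sigma^2,\hat\gamma)\pto(\mu,\sigma^2,\gamma)$.

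\emph{Non-degeneracy.} In each sample, $a_1(u)-F_1(s)\ge S(s)>0$ for $u\le s\le t_2$, and $1/y\ge1\ge S$. Keeping only the term $j=1$ in \eqref{eq:zetaU} thus gives $\zeta_U(s,s)\ge S^2(s)F_1(s)$. Under \eqref{eq:nondeg} it follows that $\zeta_V(s,s)>0$ for all $s\in I$ near $t_2$. Then $\mu=c_1(\zeta_V)>0$, so some $\lambda_j$ is positive and $\sigma^2,\gamma>0$. If \eqref{eq:nondeg} fails, then in both samples $F_1=0$ and $\alpha_1=0$ almost everywhere on $[0,t_2]$. In that case $\zeta_V=0$, and $Q=0$ almost surely.

\emph{Matching.} Assume \eqref{eq:nondeg}. The mean and variance of $g\chi_f^2$ are $gf$ and $2g^2f$. They equal $\mu$ and $\sigma^2$ if and only if
\[
 f=\frac{2\mu^2}{\sigma^2}\qquad\text{and}\qquad g=\frac{\sigma^2}{2\mu}.
\]
Both $\chi^2_{\kappa,\rm stud}$ and $Q_{\rm stud}$ have mean $0$ and variance $1$. Their skewnesses are $\sqrt{8/\kappa}$ and $8\gamma/\sigma^3$, and these coincide if and only if
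\[
 \kappa=\frac{\sigma^6}{8\gamma^2}=\frac{\big(\sum_j\lambda_j^2\big)^3}{\big(\sum_j\lambda_j^3\big)^2}.
\]
Thus $(f,g,\kappa)$ is a continuous function of $(\mu,\sigma^2,\gamma)\in(0,\infty)^3$. With probability tending to one, $(\hat f,\hat g,\hat\kappa)$ is the same function of $(\hat\mu,\hat\sigma^2,\hat\gamma)$. Therefore $(\hat f,\hat g,\hat\kappa)\pto(f,g,\kappa)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AJ} O.~O. Aalen and S.~Johansen (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. \emph{Scand. J. Statist.} 5, 141--150.

\bibitem{ABGK} P.~K. Andersen, {\O}.~Borgan, R.~D. Gill and N.~Keiding (1993). \emph{Statistical Models Based on Counting Processes}. Springer, New York.

\bibitem{AD} T.~W. Anderson and D.~A. Darling (1952). Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. \emph{Ann. Math. Statist.} 23, 193--212.

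\bibitem{BDP} J.~Beyersmann, S.~Di Termini and M.~Pauly (2013). Weak convergence of the wild bootstrap for the Aalen-Johansen estimator of the cumulative incidence function of a competing risk. \emph{Scand. J. Statist.} 40, 387--402.

\bibitem{Box} G.~E.~P. Box (1954). Some theorems on quadratic forms applied in the study of analysis of variance problems, I. \emph{Ann. Math. Statist.} 25, 290--302.

\bibitem{BC} N.~Breslow and J.~Crowley (1974). A large sample study of the life table and product limit estimates under random censorship. \emph{Ann. Statist.} 2, 437--453.

\bibitem{DDG} M.~T. Dietrich, D.~Dobler and M.~C.~M. de Gunst (2023). Wild bootstrap for counting process-based statistics. arXiv:2310.17308.

\bibitem{DBP} D.~Dobler, J.~Beyersmann and M.~Pauly (2017). Non-strange weird resampling for complex survival data. \emph{Biometrika} 104, 699--711.

\bibitem{DP14} D.~Dobler and M.~Pauly (2014). How to bootstrap Aalen-Johansen processes for competing risks? Handicaps, solutions and limitations. arXiv:1401.7801.

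\bibitem{DP17} D.~Dobler and M.~Pauly (2017). Approximate tests for the equality of two cumulative incidence functions of a competing risk. \emph{Statistics} 51, 1238--1258. Preprint arXiv:1402.2209.

\bibitem{KS} M.~Kac and A.~J.~F. Siegert (1947). An explicit representation of a stationary Gaussian process. \emph{Ann. Math. Statist.} 18, 438--442.

\bibitem{Kuo} H.-H. Kuo (1975). \emph{Gaussian Measures in Banach Spaces}. Lecture Notes in Mathematics 463. Springer, Berlin.

\bibitem{Lin} D.~Y. Lin (1997). Non-parametric inference for cumulative incidence functions in competing risks studies. \emph{Statist. Med.} 16, 901--910.

\bibitem{Pearson} E.~S. Pearson (1959). Note on an approximation to the distribution of non-central $\chi^2$. \emph{Biometrika} 46, 364.

\bibitem{Zhang} J.-T. Zhang (2005). Approximate and asymptotic distributions of chi-squared-type mixtures with applications. \emph{J. Amer. Statist. Assoc.} 100, 273--285.

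\end{thebibliography}

\end{document}
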